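# How Local Is a kNN-Based Local Permutation? Gaussian Displacement and Sharp Thresholds for Mixed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional independence test `mCMIkNN` simulates its null distribution by shuffling the $k$ nearest neighbors of each of the $n$ observations in turn. Each shuffle is local, but the shuffles overlap. We determine how far their composition moves a point. For a continuous positive density on $[0,1]^d$, it adds asymptotically Gaussian noise whose scale is $\sqrt k$ times the neighborhood radius, and it is local if and only if $k=o(n^{2/(d+2)})$. A zero-inflated coordinate can lower this exponent to an arbitrarily small value. For $d\ge2$, the scheme is local for all mixed distributions if and only if $k$ is bounded, whereas its published guarantee assumes $k\to\infty$. Sorting the rows makes it local for every distribution and every $k=o(n)$. We also show that the type I error of `mCMIkNN` can tend to one under a fixed smooth null, and that its permutation scheme can double the nominal level when all variables are independent.

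**Keywords:** Non-Parametric CI Testing · Local Permutations · Mixed Data

## 1 Introduction

Many tests of Conditional Independence (CI) are calibrated by local permutations (Sect. 1.1). One recent scheme composes a large number of them, so its locality is in question (Sect. 1.2). We settle this question and draw the consequences for testing (Sect. 1.3).

### 1.1 Local Permutations in CI Testing

To test $H_0:X\perp\!\!\!\perp Y\mid Z$, one can exchange values of $X$ among observations with similar $Z$ and recompute a statistic. The exchange should destroy any direct link between $X$ and $Y$ while keeping the link between $X$ and $Z$.

Huegle, Hagedorn, and Schlosser [10] proposed such a test, `mCMIkNN`, for causal discovery from mixed discrete-continuous data. For each row $i$, their Algorithm 2 draws a random permutation $\pi^i$ of the $k$ nearest neighbors (kNN) of $z_i$, including all ties. It then uses
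$$\pi=\pi^1\circ\cdots\circ\pi^n. \tag{1}$$
Their Theorem 1 asserts asymptotic type I error control, for any statistic, whenever $k\to\infty$ and $k/n\to0$.

### 1.2 The Effect of Composition

The condition $k/n\to0$ makes each factor in (1) local. However, a value of $X$ is picked up by about $k$ of the factors, and each one carries it somewhere else. This leads to our question: *how far does $\pi$ move a point, and for which $k$ is it still local?*

The answer depends on two details of the algorithm. The factors are applied in row order, and a tie can make a neighborhood much larger than $k$.

### 1.3 Contribution and Structure

We prove the following results.

- The displacement obeys a central limit theorem with explicit variance. It holds conditionally on the data and the row order, however slowly $k$ grows (Thm. 1).
- We find necessary and sufficient conditions for locality for continuous, zero-inflated, and arbitrary mixed data (Thm. 2).
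- One sort of the rows removes the accumulation of displacement in every data set (Thm. 3).
- The validity statement of [10] fails for its own statistic under a fixed smooth null (Thm. 4). For general statistics it also fails in the local regime, with independent variables (Thm. 5). A corrected test has a finite-sample guarantee (Cor. 1).

Sect. 2 states the problem and reviews earlier work, and Sect. 3 provides two tools. Sect. 4 treats the displacement, Sect. 5 treats testing, and Sect. 6 concludes. The longer proofs are in Appendices A–C.

## 2 The Locality Problem

We first define locality (Sect. 2.1) and then compare with what is known (Sect. 2.2).

### 2.1 Problem Description

Let $(X_i,Y_i,Z_i)_{i=1}^n$ be i.i.d. with $Z_i\in\mathbb R^d$. We write $\|\cdot\|$ for the $\ell_\infty$-norm and $|\cdot|$ for Euclidean and Hilbert norms. Throughout, $1\le k=k_n=o(n)$; this is $k_{perm}$ in [10]. Let $\sigma_i$ be the $k$-th smallest of the distances $\|Z_j-Z_i\|$, $j\ne i$, and put
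$$N_i=\{j\ne i:\|Z_j-Z_i\|\le\sigma_i\},\qquad \sigma_j^*=\max\{\sigma_i:j\in N_i\},$$
with $\max\emptyset=0$. Given the data, the $\pi^i$ are independent uniform permutations of the sets $N_i$. Two scales recur:
$$h=(k/n)^{1/d},\qquad t_n=kh^2 .$$

For a statistic $T$ and independent copies $\pi_1,\dots,\pi_M$ of $\pi$, the test rejects if
$$\frac{1+\#\{m:T(X\circ\pi_m,Y,Z)\ge T(X,Y,Z)\}}{1+M}\le\alpha .$$

**Definition 1 (Locality).** The scheme is *local* for $P_Z$ if $Z_{\pi(J)}-Z_J\to0$ in probability, where $J$ is an independent uniform index in $[n]$.

Locality holds exactly when, for every choice of $P_{X|Z}$, the empirical law of the pairs $(X_{\pi(j)},Z_j)$ converges weakly in probability to $P_{XZ}$. For one direction, compare these pairs with $(X_{\pi(j)},Z_{\pi(j)})$. For the other, take $X=Z$.

Some results assume:

**(D)** $P_Z$ has a continuous, strictly positive density $f$ on $[0,1]^d$.

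The letters $c,C$ denote positive constants that do not depend on $n$, and "w.h.p." means with probability tending to one.

### 2.2 Related Work

**Disjoint Bins:** Kim et al. [11] give tight validity conditions for permutations within fixed bins. Chen, Hore, and Barber [7] sharpen these and allow data-dependent bins. In both cases the permutations form a group and no point leaves its bin, so locality is controlled by the bin diameters.

**Overlapping Neighborhoods:** Runge's scheme [18] and its mixed-data versions, cf. [16], reassign each value once, within its own neighborhood. We know of no earlier analysis of the displacement under (1).

**Block Shuffles:** The closest probabilistic model is the $S_k$ shuffle of Nestoridi, Priestley, and Schmid [15]. It shuffles blocks of $k$ consecutive cards at Poisson times and relaxes on the time scale $n^2/k^3$. For $d=1$, our exponent $2/3$ and our variance agree with this. Diffusion limits of kNN graph Laplacians are also known, cf. [6]. These works concern time-homogeneous reversible dynamics. In (1), each random neighborhood is used exactly once, in an order that all resamples share.

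**Limits of Validity:** Unrestricted CI testing is hard both uniformly [19] and pointwise [22]. Our examples of invalidity instead use fixed smooth distributions. Permutations that do not form a group are known to inflate the level in some cases [20]. Barber and Ramdas [2] bound the level by $2\alpha$ when the data and a resample are conditionally i.i.d. given a latent variable. We do not know that (1) has this property, but Thm. 5 shows that it reaches the same factor.

## 3 Background: Shuffles and Neighborhoods

We bound the displacement by a sum of local variances (Sect. 3.1) and then control the overlap of the neighborhoods (Sect. 3.2).

### 3.1 A Displacement Inequality

For a Hilbert-space-valued function $u$ on $[n]$, let $|u|^2=\sum_j|u(j)|^2$ and
$$S(u,A)=\min_v\sum_{j\in A}|u(j)-v|^2 .$$
The next lemma adapts the forward-backward martingale decomposition of [12,14]. Gao [8] proved a related inequality for products of projections.

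**Lemma 1 (Forward-Backward Bound).** *Fix the data. Let $J_0$ be uniform and $J_i=\pi^i(J_{i-1})$. For any Hilbert-space-valued functions $e_i$ on $[n]$ and any $l\le n$,*
$$\mathbb E\Big|\sum_{i\le l}\big(e_i(J_i)-e_i(J_{i-1})\big)\Big|^2\le\frac4n\sum_{i\le l}S(e_i,N_i).$$

*Proof.* The increments do not change if we center $e_i$ on $N_i$ and set it to zero elsewhere. The terms $e_i(J_i)$ are then martingale differences with second moments $S(e_i,N_i)/n$. The index $J_l$ is uniform and independent of the shuffles, and $J_{i-1}=(\pi^i)^{-1}(J_i)$. So the terms $e_i(J_{i-1})$ are martingale differences in reversed time, with the same second moments. Apply $|a-b|^2\le2|a|^2+2|b|^2$. □

The proof works for any order of the shuffles. Taking all $e_i=g$ gives
$$\mathbb E_\pi|g\circ\pi^1\circ\cdots\circ\pi^l-g|^2\le4\sum_{i\le l}S(g,N_i). \tag{2}$$

### 3.2 Geometry of the Neighborhoods

The first part of the next lemma is Stone's cone argument [21], in a form that allows ties.

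**Lemma 2 (Overlap and Radius).**
*(i) There is $\gamma=\gamma(d)$ such that each $z\in\mathbb R^d$ satisfies $0<\|z-Z_i\|\le\sigma_i$ for at most $\gamma k$ rows $i$.*
*(ii) For every $P_Z$, we have $\sigma_J^*\to0$ in probability.*

*Proof.* (i) Cover $\mathbb R^d\setminus\{0\}$ by $\gamma$ cones, within each of which any two unit vectors are less than one apart. If $u,v$ lie in one cone and $\|u\|\le\|v\|$, then $\|v-u\|<(\|v\|-\|u\|)+\|u\|=\|v\|$. Translate the cones to $z$. If $Z_i$ lies in one of them and $\|z-Z_i\|\le\sigma_i$, then at most $k-1$ other rows of that cone are at least as close to $z$. So each cone contributes at most $k$ rows.

(ii) Condition on $Z_J=z$. Each cone at $z$ either has probability zero or has a bounded part that holds more than $k$ rows w.h.p. So w.h.p. all rows $i$ with $J\in N_i$ lie in a bounded set that does not depend on $n$. Cover the support within this set by finitely many balls of radius $\eta$ and positive probability. Each holds more than $k$ rows w.h.p., and then $\sigma_J^*\le2\eta$. □

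Call $G:\mathbb R^d\to[0,1]$ a *test function* if it is 1-Lipschitz and compactly supported. For $g(j)=G(Z_j)$, part (i) gives
$$\sum_iS(g,N_i)\le\sum_j\sum_{i:\,j\in N_i}|g(j)-g(i)|^2\le\gamma k\sum_j\min(1,\sigma_j^*)^2. \tag{3}$$
To prove locality, it suffices to show $G(Z_{\pi(J)})-G(Z_J)\to0$ in probability for each test function. To see this, use the functions $(\eta-\|\cdot-z\|)_+$ for $z$ in an $\eta/2$-net of a large cube.

## 4 Displacement of the Composed Permutation

We derive the limit law (Sect. 4.1), the locality thresholds (Sect. 4.2), and the effect of sorting (Sect. 4.3).

### 4.1 The Limit Law

**Theorem 1 (Gaussian Displacement).** *Assume (D), $k\to\infty$, and $t_n\to0$. Given $(Z_1,\dots,Z_n,J)$, the conditional law of*
$$\Delta=\sqrt{6/t_n}\;f(Z_J)^{1/d}\,\big(Z_{\pi(J)}-Z_J\big)$$
*converges weakly, in probability, to $\mathcal N(0,I_d)$. The same holds for $\pi^{-1}$.*

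A neighborhood has radius of order $h$, while the displacement has order $\sqrt k\,h$. So most values of $X$ end up far outside the neighborhood in which they started.

The proof follows one value through its roughly $k$ jumps. Sampling noise gives each jump a small drift, and a term-by-term bound on these drifts is as large as the displacement itself. We reweight the jumps to obtain an exact martingale and use Lemma 1 to show that this changes little. Appendix A has the details.

### 4.2 Thresholds for Locality

**Theorem 2 (Locality Thresholds).**

*(a) Continuous data. If $k=o(n^{2/(d+2)})$, the scheme is local for every absolutely continuous $P_Z$. For each $P_Z$ satisfying (D), this condition is also necessary.*

*(b) Zero-inflated data. Let $Z=(Z^{(1)},Z^{(2)})$ have independent coordinates, with $Z^{(1)}$ uniform on $[0,1]$. For some $\beta\ge1$, let $Z^{(2)}\in[0,1]$ satisfy $\mathbb P(Z^{(2)}\le y)=(1+y^\beta)/2$ on $[0,1]$. Then the scheme is local if and only if $k=o(n^{2/(\beta+3)})$.*

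*(c) Arbitrary mixed data. For $d\ge2$, the scheme is local for every $P_Z$ if and only if $k$ is bounded. Every unbounded sequence $k_n$ already fails for a distribution with one uniform and one countably discrete coordinate.*

The two-dimensional distribution in (b) has the threshold of a density in dimension $\beta+1$. The cause is the treatment of ties. When the neighborhood of a point in the sparse region just above the line $Z^{(2)}=0$ touches that line, it absorbs a whole densely populated segment.

An extreme finite-sample case is $Z\in\{0,1\}^d$. If the value $Z_i$ occurs at most $k$ times, then $N_i=[n]\setminus\{i\}$, so this single row shuffles all the others. Popescu et al. [16] noted the analogous effect of ties on the test statistic.

Sufficiency follows from (2). For necessity, we show that each shuffle removes a definite amount of variance on average. See Appendix B.

### 4.3 Sorting the Rows

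These failures depend on the random order of the rows. If $\sigma_i>0$, let $s_i$ be the power of two with $\sigma_i\le s_i<2\sigma_i$, and give row $i$ the *color* $\lfloor Z_i/s_i\rfloor \bmod 3\in\{0,1,2\}^d$. If $\sigma_i=0$, put $s_i=0$. Sort the rows by increasing $s_i$ and, within each scale, by color.

**Theorem 3 (Locality after Sorting).** *After sorting, for every data set, every realization of (1), and every $j$,*
$$\|Z_{\pi(j)}-Z_j\|\le12\cdot3^d\,\sigma_j^* .$$
*Hence the sorted scheme is local for every $P_Z$ and every $k=o(n)$.*

*Proof.* Consider the rows of one scale $s>0$ and one color. Each of their neighborhoods lies in a cube $s(a+[-1,2)^d)$, where $a\in\mathbb Z^d$ is congruent to the color. These cubes are disjoint, so these consecutive shuffles together move a point by less than $3s$. Shuffles of scale zero do not change its location.

In the evaluation of $\pi(j)$, the scales act in decreasing order. Let $\pi^i$ be the first shuffle to act that has $j\in N_i$. The total movement is at most $3^d\cdot3(s_i+s_i/2+\cdots)\le12\cdot3^d\sigma_i$. Lemma 2(ii) gives locality. □

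## 5 Consequences for CI Testing

We consider the non-local regime (Sect. 5.1), the local regime (Sect. 5.2), and a corrected test (Sect. 5.3).

### 5.1 The Non-Local Regime

The statistic of `mCMIkNN` is the conditional mutual information estimator of Mesner and Shalizi [13]. Let $\rho_i$ be the distance from $(X_i,Y_i,Z_i)$ to its $k_{CMI}$-th nearest neighbor. Let $n_{xyz,i},n_{xz,i},n_{yz,i},n_{z,i}$ count the other rows within distance $\rho_i$ in the indicated coordinates. With the digamma function $\psi$,
$$\hat I_n=\Big(\frac1n\sum_i\xi_i\Big)_+,\qquad \xi_i=\psi(n_{xyz,i})-\psi(n_{xz,i})-\psi(n_{yz,i})+\psi(n_{z,i}).$$

**Theorem 4 (Type I Error Tending to One).** *Let $Z$ be uniform on $[0,1]^d$. Given $Z$, let $X$ and $Y$ be independent Bernoulli variables with mean $(1+Z^{(1)})/3$. Suppose that $t_n/\log n\to\infty$ and that $\kappa=k_{CMI}/n$ satisfies $\kappa\to0$ and $\kappa\,n^{d/(d+2)^2}\to\infty$. Then, for any fixed $M$ and $\alpha\ge1/(1+M)$, `mCMIkNN` rejects w.h.p.*

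This example satisfies assumptions (A1)–(A4) of [10]. The density of $P_{XY|Z}$ with respect to $P_{X|Z}\times P_{Y|Z}$ equals one, $P_{XYZ}$ has no atoms, and both neighbor counts diverge and are $o(n)$. Theorem 1 of [10] is therefore false as stated.

The estimator has a small positive bias, caused by the dependence of $X$ and $Y$ on $Z$. A non-local permutation removes this bias from the resamples. Appendix C gives the proof.

### 5.2 The Local Regime

Locality alone does not give validity for every statistic. In the next example, any test that permutes within disjoint bins of $Z$ has level at most $\alpha$.

**Theorem 5 (Doubling of the Level).** *Assume the conditions of Thm. 1 and $M\to\infty$. Let $X,Y,Z$ be independent, with $X$ and $Y$ uniform on $[0,1]$. For $0<\theta<\min(1,2\alpha)$, let*
$$T(x,y,z)=z^{(1)}_{j^*}\,\mathbb 1\{y_{j^*}\le\theta\},\qquad j^*=\arg\max_jx_j .$$
*Then the type I error tends to $\theta$.*

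*Proof.* The index $J=\arg\max_jX_j$ is uniform and independent of $(Y,Z)$. In a resample, the maximum is at $\pi^{-1}(J)$. If $Y_J>\theta$, the p-value is one.

Otherwise, let $q_j=\mathbb P(\pi^{-1}(J)=j\mid Z,J)$. Given the data, a resample has a statistic at least as large as the observed one with probability
$$q=\sum_jq_j\,\mathbb 1\{Z_j^{(1)}\ge Z_J^{(1)}\}\,\mathbb 1\{Y_j\le\theta\}.$$
By Thm. 1, $\mathbb E[q\mid Z,J]\to\theta/2$ in probability. Moreover, $\operatorname{Var}(q\mid Z,J)\le\max_jq_j\to0$ in probability, because the limit law has no atoms. So on the event $Y_J\le\theta$, which has probability $\theta$, the p-value tends to $\theta/2<\alpha$. □

### 5.3 A Corrected Test

The construction of Besag and Clifford [4], cf. [17], removes this second defect. Draw one more copy $\pi_0$ and use the resamples $X\circ\pi_0^{-1}\circ\pi_m$. Inequality (2) and a total variation argument as in [3] then give a guarantee for overlapping neighborhoods. Write $P_j=P_{X|Z=Z_j}$ and $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

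**Corollary 1 (Finite-Sample Validity).** *Under $H_0$, for every statistic, every $M$, and every row order determined by $Z$, the corrected test satisfies*
$$\mathbb P(\text{reject}\mid Y,Z)\le\alpha+2\Big(\sum_i\sum_{j\in N_i}\mathsf H^2(P_i,P_j)\Big)^{1/2}.$$
*If the rows are sorted and $\mathsf H(P_i,P_j)\le\Lambda\|Z_i-Z_j\|$, the excess over $\alpha$ is also at most $12\cdot3^d\Lambda\,(\sum_j\sigma_j^{*2})^{1/2}$.*

*Proof.* Condition on $(Y,Z)$ and put $\tilde X=X\circ\pi_0^{-1}$. The data and the resamples are $\tilde X\circ\pi_m$ for $m=0,\dots,M$. They would be exchangeable if $\tilde X$ were drawn from $\bigotimes_jP_j$ independently of the permutations. The actual conditional law of $\tilde X$ is $\bigotimes_jP_{\pi_0^{-1}(j)}$, which is within total variation distance $(\sum_j\mathsf H^2(P_{\pi_0(j)},P_j))^{1/2}$ of that law. For the first bound, use Jensen's inequality and (2) with $g(j)=\sqrt{dP_j}$. For the second, use Thm. 3. □

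## 6 Conclusion

The permutation of `mCMIkNN` acts on continuous data as a diffusion run for time of order $k^{1+2/d}n^{-2/d}$. On mixed data, ties can speed it up so much that only bounded $k$ is always local. Sorting the rows restores locality for all $k=o(n)$, and one additional permutation restores the level when $X$ is independent of $(Y,Z)$.

Our results concern the published pseudocode, and we ran no experiments. They support the small fixed $k$ that [10] uses in practice, although its setting $n=1000$, $d=7$, $k=5$ already has $t_n\approx1.1$. Thm. 4 needs a large $k_{CMI}$, so the level of the test at its default parameters remains open. We also do not know whether $2\alpha$ is the worst case over all statistics in the setting of Thm. 5.

## References

1. Aldous, D., Lanoue, D.: A lecture on the averaging process. Probab. Surv. **9**, 90–102 (2012)
2. Barber, R.F., Ramdas, A.: Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010 (2026)
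3. Berrett, T.B., Wang, Y., Barber, R.F., Samworth, R.J.: The conditional permutation test for independence while controlling for confounders. J. Roy. Stat. Soc. B **82**(1), 175–197 (2020)
4. Besag, J., Clifford, P.: Generalized Monte Carlo significance tests. Biometrika **76**(4), 633–642 (1989)
5. Bolthausen, E., Sznitman, A.-S.: On the static and dynamic points of view for certain random walks in random environment. Methods Appl. Anal. **9**(3) (2002)
6. Calder, J., García Trillos, N.: Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. Appl. Comput. Harmon. Anal. **60**, 123–175 (2022)
7. Chen, D., Hore, R., Barber, R.F.: Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751 (2026)
8. Gao, J.: Quantum union bounds for sequential projective measurements. Phys. Rev. A **92**, 052331 (2015)
9. Hoeffding, W.: A combinatorial central limit theorem. Ann. Math. Stat. **22**(4), 558–566 (1951)
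10. Huegle, J., Hagedorn, C., Schlosser, R.: A kNN-based non-parametric conditional independence test for mixed data and application in causal discovery. In: ECML PKDD 2023, LNAI 14169, pp. 541–558 (2023)
11. Kim, I., Neykov, M., Balakrishnan, S., Wasserman, L.: Local permutation tests for conditional independence. Ann. Stat. **50**(6), 3388–3414 (2022)
12. Lyons, T.J., Zheng, W.: A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque **157–158**, 249–271 (1988)
13. Mesner, O.C., Shalizi, C.R.: Conditional mutual information estimation for mixed, discrete and continuous data. IEEE Trans. Inf. Theory **67**(1), 464–484 (2021)
14. Naor, A., Peres, Y., Schramm, O., Sheffield, S.: Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. Duke Math. J. **134**(1), 165–197 (2006)
15. Nestoridi, E., Priestley, A., Schmid, D.: The $S_k$ shuffle block dynamics. arXiv:2304.02588 (2023)
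16. Popescu, O.-I., Gerhardus, A., Rabel, M., Runge, J.: Non-parametric conditional independence testing for mixed continuous-categorical variables: a novel method and numerical evaluation. In: CLeaR, PMLR **275**, 406–450 (2025)
17. Ramdas, A., Barber, R.F., Candès, E.J., Tibshirani, R.J.: Permutation tests using arbitrary permutation distributions. Sankhya A **85** (2023)
18. Runge, J.: Conditional independence testing based on a nearest-neighbor estimator of conditional mutual information. In: AISTATS, pp. 938–947 (2018)
19. Shah, R.D., Peters, J.: The hardness of conditional independence testing and the generalised covariance measure. Ann. Stat. **48**(3), 1514–1538 (2020)
20. Southworth, L.K., Kim, S.K., Owen, A.B.: Properties of balanced permutations. J. Comput. Biol. **16**(4), 625–638 (2009)
21. Stone, C.J.: Consistent nonparametric regression. Ann. Stat. **5**(4), 595–620 (1977)
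22. Sutherland, D.J.: Conditional independence is not (quite) pointwise testable. arXiv:2609.24221 (2026)

## A Proof of Theorem 1

Reversing the rows preserves the law of the sample and interchanges the laws of $\pi$ and $\pi^{-1}$. It therefore suffices to treat $\pi^{-1}$.

There are no ties, so we identify $N_i$ with its $k$ points. Let $W_0=Z_J$. At step $i$, if $W_{i-1}\in N_i$, then $W_i$ is a uniform point of $N_i$; otherwise $W_i=W_{i-1}$. Thus $W_n=Z_{\pi^{-1}(J)}$. As in [5], we also use a second walk $W'$ with the same data and starting point but independent shuffles.

Let $\mathcal F_i$ be generated by the unordered sample, the points $Z_1,\dots,Z_i$, and both walks up to step $i$. Given $\mathcal F_{i-1}$, the point $Z_i$ is uniform among the $n-i+1$ unused points. Given the ordered sample, each $W_i$ is uniform on the sample.

Put $s=\sqrt{t_n}$. Fix a large integer $R$ and let $\delta=1/R$. The constants $c,C$ and those in $O(\cdot)$ do not depend on $\delta$. The $o(1)$ terms refer to $n\to\infty$ with $\delta$ fixed.

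**Step 1: Cells.** Partition $[0,1]^d$ into finitely many cubes $Q$ on which $f/f_Q\in[1-\delta,1+\delta]$ for a constant $f_Q$. On each $Q$, lay a lattice of cells of side $\ell_Q=h/(2Rf_Q^{1/d})$, indexed by $\mathbb Z^d$. Distances between cells are $\ell_\infty$-distances between their indices. Put
$$m=k/(2R)^d,\qquad \bar m_i=m(n-i+1)/n .$$
Let $m_a$ count the sample points in cell $a$, and let $m_a(i)$ count those among $Z_i,\dots,Z_n$.

A cell is *good* at step $i$ if it is contained in its cube $Q$, $i\le(1-\delta)n$, and both $m_a/m$ and $m_a(i)/\bar m_i$ lie in $[1-2\delta,1+2\delta]$. A point is *regular* if all cells within distance $2R$ of its own are good. It is *safe* if this holds with $4R$. The set of good cells is $\mathcal F_{i-1}$-measurable.

For $i\le(1-\delta)n$, each of the events "$Z_i$ is not regular" and "$W_{i-1}$ is not safe" has probability at most
$$\omega_n=C_\delta(h+e^{-c_\delta k}).$$
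The first term accounts for the boundaries of the cubes, and the second is Chernoff's bound. Since $\sqrt k\,h=s\to0$, we have $\sqrt k\,\omega_n\to0$.

Suppose $Z_i$ is regular. The ball of radius $(R-3)\ell_Q$ around it holds at most $(2R-5)^d(1+2\delta)m<k$ points. The ball of radius $(R+4)\ell_Q$ holds at least $(2R+7)^d(1-2\delta)m>k$ points. Hence:

(∗) $N_i\cup\{Z_i\}$ contains all sample points in cells within distance $R-4$ of the cell of $Z_i$, and none in cells beyond distance $R+4$.

**Step 2: An Exact Martingale.** If $Z_i$ is regular and lies in cell $a$, and $x$ lies in a cell $b$ of the same cube with $\|b-a\|\le R-4$, put
$$\phi_i(x)=\ell_Q\,(b-a)\,\frac{m}{m_b}\,\frac{\bar m_i}{m_a(i)} .$$
Otherwise put $\phi_i(x)=0$. On the sample, $\phi_i$ is supported in $N_i$ and bounded by $Ch$.

The first weight cancels the cell counts, so $\sum_{x\in N_i}\phi_i(x)=0$. Thus $\phi_i(W_i)$ has mean zero given $\mathcal F_{i-1}$, $Z_i$, and $W_i'$. The second weight cancels the probability $m_a(i)/(n-i+1)$ that $Z_i$ falls in cell $a$. For a safe point $x$ in cell $b$, this gives
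$$\mathbb E[\phi_i(x)\mid\mathcal F_{i-1}]=\frac{\ell_Q\,m^2}{n\,m_b}\sum_{a:\,\|b-a\|\le R-4}(b-a)=0 .$$
Therefore
$$D_i=\mathbb 1\{W_{i-1}\text{ safe at step }i\}\big(\phi_i(W_i)-\phi_i(W_{i-1})\big)$$
are martingale differences. Put $B_l=\sum_{i\le l}D_i$, and define $D_i'$ and $B_l'$ from $W'$ in the same way.

To compute the covariance, note that
$$m\sum_{v\in\mathbb Z^d,\ \|v\|\le R-4}\ell_Q^2\,vv^\top=\frac{t_n}{12f_Q^{2/d}}\big(I+O(\delta)\big)=:\Sigma .$$
Let $W_{i-1}\in Q$ be safe. Up to relative errors $O(\delta)$, for large $n$, the following hold given $\mathcal F_{i-1}$:

- The covariance of $\phi_i(W_{i-1})$ is $\Sigma/n$.
- By (∗), the probability that $Z_i$ is regular and $W_{i-1}\in N_i$ is $k/n$.
- Given such a $Z_i$, the covariance of $\phi_i(W_i)$ is $\Sigma/k$.

The two terms of $D_i$ are uncorrelated, so
$$\mathbb E[D_iD_i^\top\mid\mathcal F_{i-1}]=\frac{t_n}{6nf_Q^{2/d}}\big(I+O(\delta)\big). \tag{4}$$

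**Step 3: Approximation of the Walk.** Put $e_i(x)=x-Z_i-\phi_i(x)$. Suppose $Z_i$ is regular. Then $|e_i|\le C\delta h$ on the cells within distance $R-4$. By (∗), the set $N_i$ has at most $C\delta k$ other points, and $|e_i|\le Ch$ on these. So $S(e_i,N_i)\le C\delta t_n$.

If $Z_i$ is not regular, then $S(e_i,N_i)\le dk\sigma_i^2$. Since $f$ is bounded below, binomial tail bounds give $\mathbb E\sigma_i^4\le Ch^4$. Apply the Cauchy–Schwarz inequality for $i\le(1-\delta)n$, and $\mathbb E\sigma_i^2\le Ch^2$ for the other rows. We obtain
$$\frac1n\sum_i\mathbb E\,S(e_i,N_i)\le C(\delta+\sqrt{\omega_n})\,t_n .$$

By Lemma 2(i), $\mathbb P(W_{i-1}\in N_i\mid\mathcal F_{i-1})\le\gamma k/(\delta n)$ for $i\le(1-\delta)n$. For later steps, $\phi_i=0$. So the terms removed by the indicator in $D_i$ have expected total norm at most $Chk\omega_n/\delta=o(s)$. Lemma 1, applied given the ordered sample, now yields
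$$\max_l\mathbb E|W_l-W_0-B_l|\le\big(C\sqrt\delta+o(1)\big)s . \tag{5}$$
By (4) and (5), $\mathbb E|W_l-W_0|\le Cs$. So $W_l$ lies in the same cube as $W_0$ w.h.p., uniformly in $l$.

**Step 4: The Two Walks Rarely Meet.** Let $U_i$ be the first coordinate of $(B_i-B_i')/s$. Its increments are at most $C/\sqrt k$ in size, and their conditional variances are at most $C/n$. When both walks are safe, the conditional variance is at least $c/n$, because $\phi_i(W_i)$ is centered given the other terms.

The function $F(u)=\sqrt{\eta^2+u^2}$ is convex and 1-Lipschitz. It satisfies $F''\ge c/\eta$ on $[-\eta,\eta]$ and $|F'''|\le C/\eta^2$. Taylor expansion gives
$$C\ge\mathbb EF(U_n)-F(0)\ge\frac c{\eta n}\sum_i\mathbb P\big(\text{both safe at step }i,\ |U_{i-1}|\le\eta\big)-\frac C{\eta^2\sqrt k}.$$
By (5) and $h=o(s)$,
$$\mathbb P\big(\|W_i-W_i'\|\le Ch,\ |U_i|>\eta\big)\le C\sqrt\delta/\eta+o(1).$$
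Averaged over $i$, a walk is unsafe with probability at most $\delta+o(1)$. Taking $\eta=\delta^{1/4}$, we conclude that
$$\frac1n\sum_i\mathbb P\big(\|W_{i-1}-W'_{i-1}\|\le Ch\big)\le C\delta^{1/4}+o(1). \tag{6}$$

**Step 5: Characteristic Functions.** Fix $\zeta\in\mathbb R^d$ and put $\lambda=\sqrt6f(W_0)^{1/d}\zeta/s$. Let $v_i\le C/n$ be the conditional variance of $\lambda\cdot(D_i-D_i')$. If the walks are more than $Ch$ apart, then by (∗) at most one of $D_i,D_i'$ is nonzero. So (4), (6), and the last sentence of Step 3 give
$$\sum_i\mathbb E\big|v_i-2|\zeta|^2/n\big|\le C\delta^{1/4}+o(1).$$
By Taylor expansion, $\chi_i=\mathbb E\,e^{\mathrm i\lambda\cdot(B_i-B_i')}$ satisfies $\chi_i=(1-|\zeta|^2/n)\chi_{i-1}+r_i$, where $\sum_i|r_i|\le C\delta^{1/4}+o(1)$. Hence $\chi_n$ is within $C\delta^{1/4}+o(1)$ of $e^{-|\zeta|^2}$. In the same way, $\mathbb E\,e^{\mathrm i\lambda\cdot B_n}$ is within this distance of $e^{-|\zeta|^2/2}$.

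Let $\varphi_n=\mathbb E[e^{\mathrm i\zeta\cdot\Delta}\mid Z,J]$, which does not depend on $\delta$. Use (5) to replace the martingales by the walks, and let $\delta\to0$ after $n\to\infty$. This gives $\mathbb E\varphi_n\to e^{-|\zeta|^2/2}$ and $\mathbb E|\varphi_n|^2\to e^{-|\zeta|^2}$. So $\varphi_n\to e^{-|\zeta|^2/2}$ in $L^2$ for every $\zeta$, which proves the theorem. □

## B Proof of Theorem 2

### B.1 Sufficiency

**(a)** Here $|N_i|=k$ almost surely, and the condition reads $t_n\to0$.

Let $d\ge2$, and let $g(j)=G(Z_j)$ for a test function supported in $[-R,R]^d$. Only rows whose ball of radius $\sigma_i$ meets this cube contribute to (2). Each contributes at most $k\min(1,\sigma_i)^2$. Each such ball has volume at least $\min(1,\sigma_i)^d$ inside $[-R-1,R+1]^d$. By Lemma 2(i), these volumes sum to at most $Ck$. Jensen's inequality gives $n^{-1}\sum_iS(g,N_i)\le Ck(k/n)^{2/d}=Ct_n$, and (2) gives locality.

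For $d=1$, let $g(j)$ be the rank of $Z_j$ divided by $n$. Then $S(g,N_i)\le k(k/n)^2=t_n$. Let $F$ be the distribution function of $Z$. By (2) and the Glivenko–Cantelli theorem, $F(Z_{\pi(J)})-F(Z_J)\to0$ in probability. Locality follows, since $F(Z_J)$ is uniform and the quantile function is continuous almost everywhere.

**(b)** A ball of radius $\rho\le1$ centered in the unit square has probability at least $\rho^{\beta+1}/2$. So, w.h.p.,
$$\max_i\sigma_i\le C\big((k+\log n)/n\big)^{1/(\beta+1)}. \tag{7}$$
If $k=o(n^{2/(\beta+3)})$, then $k\max_i\sigma_i^2\to0$ in probability. Apply (2) and (3).

**(c)** For bounded $k$, combine (2), (3), and Lemma 2(ii).

### B.2 A Criterion for Non-Locality

Let $\mathsf P_i$ be the orthogonal projection that replaces a function on $N_i$ by its mean there. Let $g$ be a $[0,1]$-valued function of the observations, and put
$$u_i=\mathsf P_i\cdots\mathsf P_1g=\mathbb E_\pi[g\circ\pi^1\circ\cdots\circ\pi^i].$$
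Then $|u_{i-1}|^2-|u_i|^2=S(u_{i-1},N_i)$. We use this identity as in the analysis of averaging processes [1]. Write $\mathbb E^*$ for the expectation over the row order, given the unordered sample.

An *$(L,b)$-grid* consists of two families of sets of observations, indexed by $a\in[L]^q$ for some $q\le d$:

- disjoint sets $V_a$ whose sizes agree up to a constant factor, with union $V$;
- disjoint sets $R_a$ of size at least $b\ge16$, such that $N_l\cup\{l\}\supseteq A_a$ for all $l\in R_a$.

Here $A_a$ is the union of $V_a$ and the sets $V_{a'}$ with $a'$ adjacent to $a$. Being a grid does not depend on the row order.

**Lemma 3 (Loss of Variance).** *Given an $(L,b)$-grid, for all $i\le n/2$,*
$$\mathbb E^*|u_{i-1}|^2-\mathbb E^*|u_i|^2\ge\frac{cb}{nL^2}\Big(\mathbb E^*S(u_{i-1},V)-nL^qe^{-b/8}\Big).$$

*Proof.* Condition on the first $i-1$ rows, which determine $u=u_{i-1}$ as a function of the observations. By Hoeffding's inequality for sampling without replacement, every $R_a$ has at least $b/4$ unused members, except with probability $L^qe^{-b/8}$. Suppose this holds.

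We have $S(u,A)=|A|^{-1}\sum_{\{j,j'\}\subseteq A}(u(j)-u(j'))^2$ and $S(u,N_l)\ge S(u,A_a\setminus\{l\})$ for $l\in R_a$. Each pair in $A_a$ is lost for at most two values of $l$. Therefore
$$\sum_{l\text{ unused}}S(u,N_l)\ge(b/4-2)\sum_aS(u,A_a).$$

Let $\bar u_a$ be the mean of $u$ on $V_a$. The Poincaré inequality on $[L]^q$ gives
$$S(u,V)\le\sum_aS(u,V_a)+L^2\max_a|V_a|\sum_{a\sim a'}(\bar u_a-\bar u_{a'})^2\le CL^2\sum_aS(u,A_a).$$
The last step uses $S(u,A_a)\ge\frac12\min(|V_a|,|V_{a'}|)(\bar u_a-\bar u_{a'})^2$ for adjacent $a,a'$.

Row $i$ is uniform among at most $n$ unused observations, and $S(u,V)\le n$ on the exceptional event. The claim follows. □

**Lemma 4 (Non-Locality).** *Let $Z\in[0,1]^d$ and let $g$ be its first coordinate. Suppose that, along a subsequence, $L\to\infty$ and $\tau=k/L^2\ge c$. Suppose also that w.h.p. $\max_i\sigma_i\le C/L$ and there is an $(L,ck)$-grid with $S(g,V)\ge cn$. Then the scheme is not local.*

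*Proof.* Work on the stated event. By (3), $\sum_lS(g,N_l)\le Cn\tau$. By (2), Jensen's inequality, and the uniformity of the order, $\mathbb E^*|u_i-g|^2\le Ci\tau$.

Put $i_0=\lfloor\varepsilon n/\tau\rfloor$ for a small constant $\varepsilon$. Then $i_0\le n/2$, and $i_0\to\infty$ because $n/\tau\ge L^2$. For $i\le i_0$,
$$\mathbb E^*S(u_i,V)\ge\tfrac12S(g,V)-\mathbb E^*|u_i-g|^2\ge cn/4 .$$
Since $L^qe^{-ck}\to0$, summing Lemma 3 over $i\le i_0$ gives $|g|^2-\mathbb E^*|u_n|^2\ge c'n$. On the other hand,
$$|g|^2-|u_n|^2\le2\,\mathbb E_\pi\sum_j|g(\pi(j))-g(j)| .$$
So the mean displacement does not tend to zero. □

### B.3 Necessity

**(a)** Suppose $t_n\ge c$ along a subsequence. Divide $[0,1]^d$ into $L^d$ cells, where $L=\lceil C_0/h\rceil$. Choose $C_0$ so large that a cube of side $5/L$ holds at most $k/2$ points in expectation. Then $k/L^2\asymp t_n$.

By Chernoff's bound and a union bound, w.h.p. every cell holds at least $ck$ points, and every block of $5^d$ cells holds at most $k$. It follows that $2/L<\sigma_i\le C/L$ for all $i$. Taking $V_a=R_a$ to be the observations in cell $a$ gives an $(L,ck)$-grid with $V=[n]$. The law of large numbers gives $S(g,V)\ge cn$, so Lemma 4 applies.

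**A common step for (b) and (c).** Let $Z^{(1)}$ be uniform. Let $Z^{(2)}$ be independent of it, with a law $\nu$ on $[0,1]$ such that $\nu\{0\}=1/2$. Suppose that, along a subsequence, there are $r\to0$ with
$$kr^2\ge c,\qquad \nu(r,2r]\ge\frac{ck}{nr},\qquad \nu(0,4r]\le\frac k{8nr},\qquad \max_i\sigma_i\le Cr\ \text{ w.h.p.} \tag{8}$$
We show that the scheme is then not local.

Split $[0,1]$ into $L=\lceil2/r\rceil$ equal intervals $I_a$. Let $V_a$ be the observations in $I_a\times\{0\}$, and let $R_a$ be those in $I_a\times(r,2r]$. Their expected sizes are at least $ck$, and $Le^{-ck}\to0$. So w.h.p. all these sizes are within a factor two of their expectations.

For $l\in R_a$, the open ball of radius $Z_l^{(2)}$ around $Z_l$ lies in $(I_a+[-2r,2r])\times(0,4r]$. This rectangle holds at most $9k/16$ points in expectation. So w.h.p. it holds fewer than $k$ points, for all $a$ at once, and then $\sigma_l\ge Z_l^{(2)}$.

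Every point of $A_a$ is at distance exactly $Z_l^{(2)}$ from $Z_l$, because $2/L\le r<Z_l^{(2)}$. Since ties are included, $N_l\supseteq A_a$. We have thus found an $(L,ck)$-grid with $q=1$. Again $S(g,V)\ge cn$ w.h.p., and Lemma 4 applies.

**(b)** Take $r=\frac14(k/n)^{1/(\beta+1)}$. The two conditions on $\nu$ in (8) follow from $\nu(0,y]=y^\beta/2$. If $k\ge cn^{2/(\beta+3)}$ along a subsequence, then $kr^2\ge c'$, and (7) gives the last condition.

**(c)** Let $k_n$ be unbounded, and put $r_m=4^{-m}$. Since $k_n=o(n)$, we can choose $n_1<n_2<\cdots$ such that $k_{n_m}\ge r_m^{-2}$ and the weights $w_m=k_{n_m}/(16n_mr_m)$ satisfy
$$w_1\le1/8,\qquad w_{m+1}\le w_m/(4n_m).$$
Let $\nu$ put mass $1/2$ at $0$, mass $w_m$ at $2r_m$, and the remaining mass at $1$.

Take $n=n_m$ and $r=r_m$. Then $\nu(r,2r]=w_m$ and $\nu(0,4r]\le2w_m$, so the first three conditions in (8) hold. W.h.p. no observation lies at a height $2r_l$ with $l>m$. Each of the other $m+2$ horizontal lines has mass at least $w_m$. So w.h.p. each of these lines holds at least $ck$ points above each $I_a$, which gives $\max_i\sigma_i\le Cr$. For $d>2$, append constant coordinates. □

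## C Proof of Theorem 4

Put $\varepsilon_n=n^{-1/(d+2)}$. The assumption on $\kappa$ says that $\varepsilon_n/\kappa=o(\kappa^{2/d})$.

Whenever each of the four label pairs $(x,y)$ occurs more than $k_{CMI}$ times, all $\rho_i<1$. The counts in $\xi_i$ are then the numbers of other rows with matching labels in the cube $K_i$ of radius $\rho_i$ around $Z_i$. All four counts are at least $n_{xyz,i}=k_{CMI}$. We use $\psi(x)=\log x+O(1/x)$.

**The Observed Statistic.** Let $p_1(z)=(1+z^{(1)})/3$ and $p_0=1-p_1$, with slopes $p_1'=-p_0'=1/3$. Let $\langle\cdot\rangle$ denote the average over $K_i\cap[0,1]^d$.

Boxes form a Vapnik–Chervonenkis class, so the label counts in all boxes are within $O_P(\sqrt n)$ of their expectations. Hence $\rho_i=O_P(\kappa^{1/d})$ uniformly in $i$. With $(x,y)=(X_i,Y_i)$, we also have, uniformly in $i$,
$$\xi_i=\log\frac{\langle p_xp_y\rangle}{\langle p_x\rangle\langle p_y\rangle}+o_P(\kappa^{2/d}).$$
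The logarithm is $O(\rho_i^2)$. So the vanishing fraction of cubes that cross the boundary contributes $o_P(\kappa^{2/d})$ to the average.

For the other cubes, with $p_x$ and $p_y$ evaluated at $Z_i$,
$$\langle p_x\rangle=p_x,\qquad\langle p_xp_y\rangle=p_xp_y+p_x'p_y'\rho_i^2/3,\qquad(2\rho_i)^dp_xp_y=\kappa(1+o_P(1)).$$
Thus $\xi_i=\frac1{12}\kappa^{2/d}\big(p_x'p_y'(p_xp_y)^{-1-2/d}+o_P(1)\big)$. By the law of large numbers, in probability,
$$\kappa^{-2/d}\,\hat I_n\to\frac1{108}\int_{[0,1]^d}\big(p_1^{-2/d}-p_0^{-2/d}\big)^2dz>0 . \tag{9}$$

**Mixing of the Labels.** Apply Lemma 3 with $g=X$ and the grid from Sect. B.3(a), for which $V=[n]$. Since $S(u_i,[n])=|u_i|^2-n\bar X^2$, iterating over $i\le n/2$ gives, w.h.p.,
$$\mathbb E^*S(u_n,[n])\le n\big(e^{-ct_n}+L^de^{-ck}\big)=o(1).$$

Fix the data and a vector $a\in\{0,1\}^n$. Put $g_i=X\circ\pi^1\circ\cdots\circ\pi^i$ and $v_i=\mathsf P_{i+1}\cdots\mathsf P_na$. The Doob martingale of $a\cdot(X\circ\pi)$ is $v_i\cdot g_i$. By the variance formula for a permuted sum [9], its $i$-th increment has conditional variance
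$$\frac{S(v_i,N_i)\,S(g_{i-1},N_i)}{k-1}\le\tfrac12S(v_i,N_i)=\tfrac12\big(|v_i|^2-|v_{i-1}|^2\big).$$
These bounds sum to at most $n/2$. Adding the squared mean, we find that w.h.p., for all $a$,
$$\mathbb E_\pi\Big(\sum_ja_j(X_{\pi(j)}-\bar X)\Big)^2\le\frac n2+nS(u_n,[n])\le n .$$

Take $a_j=\mathbb 1\{Z_j\in[0,z],\,Y_j=y\}$, with $z$ in a lattice of mesh $\varepsilon_n$. There are $O(\varepsilon_n^{-d})$ such vectors, so the largest of the sums is $O_P((n\varepsilon_n^{-d})^{1/2})=O_P(n\varepsilon_n)$ in absolute value. The slabs of width $\varepsilon_n$ hold $O_P(n\varepsilon_n)$ points each, uniformly. Rounding to the lattice and using inclusion-exclusion, we get
$$\sup_{K,\,y}\Big|\sum_j\mathbb 1\{Z_j\in K,\,Y_j=y\}(X_{\pi(j)}-\bar X)\Big|=O_P(n\varepsilon_n), \tag{10}$$
where $K$ ranges over all boxes.

**The Resampled Statistic.** By (10), each label pair occurs at least $cn$ times in a resample, w.h.p. Also by (10), both $n_{xyz,i}/n_{yz,i}$ and $n_{xz,i}/n_{z,i}$ equal the overall frequency of the label $X_{\pi(i)}$, up to $O_P(\varepsilon_n/\kappa)$ uniformly in $i$. This frequency tends to $1/2$. Hence
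$$\max_i|\xi_i|=O_P(\varepsilon_n/\kappa)=o_P(\kappa^{2/d}).$$
By (9), all $M$ resampled statistics are smaller than the observed one w.h.p. The p-value is then $1/(1+M)\le\alpha$. □
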